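\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{transf}{Transformation}

\newcommand{\Cb}{\overline{C}}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak{m}}

\title{Exact solution of prize-collecting Steiner tree problems\\ with few leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical exact algorithms for the Steiner tree problem and its prize-collecting generalization (PCSTP) take time exponential in the number of terminals or potential terminals. This article shows that this number can be replaced by the number $k$ of leaves of an optimal solution, however many prizes that solution collects. For integer weights up to $W$, a randomized algorithm finds in time $2^kW(n\log W)^{O(1)}$ a tree that is at least as good as every tree with at most $k$ leaves, although finding the best such tree is $\mathcal{NP}$-hard already for $k=2$. The algorithm also covers the node-weighted Steiner tree and the maximum-weight connected subgraph problem. It rests on a matrix-tree identity in characteristic two. For arbitrary rational weights, a second, deterministic algorithm shows that the PCSTP is fixed-parameter tractable in $k$. In contrast, the Steiner arborescence problem, to which exact solvers commonly transform the PCSTP, is W[1]-hard for this parameter.
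\end{abstract}

\section{Introduction}

An instance of the prize-collecting Steiner tree problem (PCSTP) consists of an undirected graph $G=(V,E)$ on $n$ vertices, costs $c:E\to\mathbb{Q}_{\ge0}$, and prizes $p:V\to\mathbb{Q}_{\ge0}$. The task is to find a tree $S\subseteq G$ with the smallest value
\begin{equation}
C(S):=\sum_{e\in E(S)}c(e)+\sum_{v\in V\setminus V(S)}p(v).
\end{equation}
If every prize is either zero or very large, this is the Steiner tree problem in graphs (SPG). If negative prizes are admitted, we speak of the \emph{signed} PCSTP. It also contains the node-weighted Steiner tree problem and, for $c=0$, the maximum-weight connected subgraph problem.

The standard measure of difficulty for these problems is the number $s$ of terminals. The SPG can be solved in time $3^sn^{O(1)}$~\cite{DW71}, and for integer weights up to $W$ in time $2^s(nW)^{O(1)}$~\cite{BHKK07,Ned13}. For the PCSTP, Rehfeldt and Koch~\cite{RK22} obtained the bound $3^{s^+}n^{O(1)}$, where $s^+$ counts only the vertices whose prize exceeds the cost of some incident edge. Parameters smaller than $s$ that describe how the terminals are separated in $G$ are treated for the SPG in~\cite{JS24,VVG26}, and running times subexponential in $n$ are given in~\cite{HM26}. The number of Steiner vertices of an optimal solution is a W[2]-hard parameter, see~\cite{DFK17}.

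This article considers the number $k$ of leaves of an optimal solution. In an optimal solution with fewest vertices, every leaf is counted by $s^+$. On the other hand, $k=2$ and $s^+=n$ can occur together. The obstacle to using $k$ is apparent from the reduction techniques of Uchoa~\cite{Uch06} and of Rehfeldt and Koch~\cite{RK18}, which are the starting point of this work. They shorten a walk by the prizes that it collects. Since no prize may be collected twice, the resulting distances are $\mathcal{NP}$-hard to compute. A tree with $k$ leaves consists of up to $2k-3$ such walks, of unbounded length and with unknown ends, and these must not share prizes with each other either.

For paths from a given root there is a known way out: one can efficiently find a \emph{tree} that is at least as good as the best path~\cite{CGRT03}, or as the best collection of rooted walks~\cite{DFPS21}. Trying all candidates for the branch vertices of a tree, however, takes time $n^{\Theta(k)}$. The algorithms of~\cite{BKKZ15} for trees with few leaves are exponential in the size of the tree. The closest work on the SPG is the recent preprint~\cite{EkS26}, which modifies a minimum spanning tree of the terminals by attaching a small forest, selected by means of representative families. A Steiner tree with few leaves is of this form, so we do not claim that mere fixed-parameter tractability is new for the SPG. For the PCSTP there is no such spanning tree to start from, because the set of collected prizes is unknown.

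Two algorithms are given in the following. The first (Theorem~\ref{thm:integer}) is randomized and handles the signed PCSTP with integer weights. In time $2^kW(n\log W)^{O(1)}$ it finds a tree that is at least as good as every tree with at most $k$ leaves. Thus terminals are replaced by leaves without any increase in the base of the exponent. If some terminals are fixed, only the branchings at the other vertices have to be paid for (Corollary~\ref{cor:fixed}). The second algorithm (Theorem~\ref{thm:fpt}) is deterministic and shows that the PCSTP with arbitrary rational weights is fixed-parameter tractable in $k$. Its dependence on $k$ involves a Ramsey number, so it is of theoretical interest only. Finally, Proposition~\ref{prop:sap} shows that the corresponding directed problem is W[1]-hard. Both algorithms receive $k$ as part of the input, and neither certifies that $k$ was chosen large enough.

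\subsection{Preliminaries and notation}

The graph $G$ is assumed to be simple and connected, $V$ is linearly ordered, and $2\le k\le n$. Trees are non-empty, and a \emph{leaf} is a vertex of degree one. For a function $x$ and a finite set $Y$ we write $x(Y):=\sum_{i\in Y}x(i)$. The set of edges with exactly one end in $U\subseteq V$ is $\delta(U)$. For $\emptyset\ne X\subseteq V$, an \emph{$X$-forest} is an edge set that contains neither a loop nor a cycle after $X$ has been contracted to one vertex. The principal submatrix of $M$ on an index set $Y$ is $M[Y]$, with $\det M[\emptyset]=1$. A \emph{chain} is a family of sets that is linearly ordered by inclusion.

Let $C_k$ be the minimum of $C(F)$ over all trees $F\subseteq G$ with at most $k$ leaves. With unit costs and large prizes, $C_2=n-1$ holds if and only if $G$ has a Hamiltonian path. So it is essential that the algorithms may return trees with more than $k$ leaves.

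\section{Changing the objective function}\label{sec:objective}

In this section and the next, prizes may be negative. We replace $C$ by a function $\Cb\le C$ that has the same minimum and that can be expressed by minimum-weight forests.

\subsection{Growing moats}

The tool is the growth phase of Goemans and Williamson~\cite{GW95}, without a root and with halved prizes. Moat growing is also behind the comparison of trees with paths in~\cite{CGRT03}. Put
\[
p^+(v):=\max\{p(v),0\},\qquad q(v):=p^+(v)-p(v),\qquad c'(uv):=c(uv)+\tfrac12\big(q(u)+q(v)\big).
\]
The process maintains values $z_U$ for $U\subseteq V$, which are zero at time $\tau=0$. Let $y_v(\tau)$ be the value of $\sum_{U\ni v}z_U$ at time $\tau$. The \emph{clusters} at time $\tau$ are the vertex sets of the components formed by the edges $uv$ with $y_u(\tau)+y_v(\tau)\ge c'(uv)$. Each vertex $v$ starts with a budget of $p^+(v)/2$. A cluster is \emph{active} if one of its vertices has budget left, and the first such vertex is its \emph{payer}. For each active cluster $U$ the value $z_U$ grows at unit rate, at the expense of the payer. The process ends when no cluster is active.

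There are at most $2n$ events at which clusters merge or a budget runs out. Each of them at most doubles the common denominator of all values, so the process can be simulated in polynomial time. From now on $z_U$ and $y_v$ without a time argument denote final values.

Starting from the singletons, perform all merges one edge at a time. Let $E_0$ be the set of edges used, and $\mathcal L$ the laminar family of all sets that occur. The construction gives
\begin{align}
\sum_{U:\,e\in\delta(U)}z_U&\le c'(e)&&\text{for } e\in E,\text{ with equality if } e\in E_0,\label{eq:edge}\\
2\sum_{U\subseteq Y}z_U&\le p^+(Y)&&\text{for } Y\subseteq V,\text{ with equality if $Y$ is ever an inactive cluster.}\label{eq:budget}
\end{align}
For $\emptyset\ne X\subseteq V$ let $E_X$ arise from $E_0$ by omitting each edge that merged two sets which both meet $X$. Induction over the merges shows:
\begin{equation}\label{eq:span}
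\begin{minipage}{0.85\textwidth}
For each $U\in\mathcal L$, the edges of $E_X$ inside $U$ form a spanning tree of $U$ after $U\cap X$ (if non-empty) has been contracted.
\end{minipage}
\end{equation}
In particular, $E_X$ is an $X$-forest. For a tree $F\subseteq G$ define
\begin{equation}
\Cb(F):=c(E(F))+\pi(V(F)),\qquad\text{where}\quad \pi(X):=2\sum_{U\cap X=\emptyset}z_U-q(V\setminus X).
\end{equation}
The degree-counting argument of~\cite{GW95} yields the following.

\begin{proposition}\label{prop:complete}
Every tree $F\subseteq G$ satisfies $\Cb(F)\le C(F)$. Moreover, a tree $S\supseteq F$ with $C(S)\le\Cb(F)$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
Let $X:=V(F)$. The first claim is~\eqref{eq:budget} for $Y=V\setminus X$.

Let $S$ be the component of the forest $(V,E(F)\cup E_X)$ that contains $F$. By~\eqref{eq:span} it spans the final clusters that meet $X$. As long as there is a set $U$ that was an inactive cluster at some time and satisfies $U\cap X=\emptyset$ and $|\delta(U)\cap E(S)|=1$, delete the vertices of $U$ from $S$. The result is a tree $S\supseteq F$. Put $E':=E(S)\setminus E(F)$.

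Each vertex outside $S$ lies in a set that was an inactive cluster and is disjoint from $V(S)$. The maximal such sets partition $V\setminus V(S)$, so~\eqref{eq:budget} gives
\begin{equation}\label{eq:pen}
p^+(V\setminus V(S))\le2\sum_{U\cap V(S)=\emptyset}z_U.
\end{equation}
Next, fix a time. Contract each current cluster, and identify those that meet $X$ to one node $\rho$. By~\eqref{eq:span}, the edges of $E'$ between different clusters form a tree. Its nodes are $\rho$ and the clusters that meet $V(S)$ but not $X$. Suppose that $a$ of the latter are active and $i$ are inactive. The degrees sum to $2(a+i)$, and the deletion rule ensures that each of the $i$ inactive nodes has degree at least two. Hence the sum of $|\delta(U)\cap E'|$ over all active clusters $U$ is at most $2a$. Integrating over time and using~\eqref{eq:edge}, we obtain
\begin{equation}\label{eq:con}
c'(E')=\sum_Uz_U\,|\delta(U)\cap E'|\le2\sum_{U\cap X=\emptyset,\ U\cap V(S)\ne\emptyset}z_U.
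\end{equation}
Finally, if $v\in V(S)\setminus X$ has $q(v)>0$, then $\{v\}$ is an inactive cluster at time zero, so $v$ meets at least two edges of $E'$. Thus $c(E')\le c'(E')-q(V(S)\setminus X)$, and
\[
C(S)\le c(E(F))+c'(E')+p^+(V\setminus V(S))-q(V\setminus X)\le\Cb(F)
\]
by~\eqref{eq:pen} and~\eqref{eq:con}.
\end{proof}

\subsection{Using potentials}

The moats can be traded for vertex potentials, of the kind that Held and Karp~\cite{HK70} use for degree constraints. Define
\[
h(v):=y_v-\tfrac12q(v),\qquad w(uv):=c(uv)-h(u)-h(v).
\]
The point of the next statement is that a single $h$ serves all sets $X$.

\begin{proposition}\label{prop:forest}
For all $\emptyset\ne X\subseteq V$,
\[
\pi(X)=2h(V\setminus X)+\min\{w(E')\mid E'\text{ is an $X$-forest}\}.
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:edge}, each edge $uv$ satisfies $w(uv)=c'(uv)-y_u-y_v\ge-2\sum_{U\ni u,v}z_U$, with equality on $E_0$. An $X$-forest $E'$ has at most $|U\setminus X|$ edges inside a set $U$ that meets $X$, and at most $|U|-1$ edges inside a set $U$ that does not. Therefore
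\[
w(E')\ge-2\sum_Uz_U|U\setminus X|+2\sum_{U\cap X=\emptyset}z_U,
\]
and by~\eqref{eq:span} equality holds for $E'=E_X$. Now add $2h(V\setminus X)=2\sum_Uz_U|U\setminus X|-q(V\setminus X)$.
\end{proof}

\section{Exact solving for integer weights}

By Proposition~\ref{prop:forest} and the matrix-tree theorem, $\pi(V(F))$ can be read off a principal minor on $V\setminus V(F)$ of one fixed matrix. This section shows how to sum such minors over all trees $F$ with few leaves.

\subsection{Counting subtrees}

Let $\mathbb K$ be a field of characteristic two, and let $M\in\mathbb K^{V\times V}$ be symmetric and invertible. Let $\ell\ge1$, and let $s_{iv}\in\mathbb K$ for $1\le i\le\ell$ and $v\in V$. A \emph{labelled tree with root $r$} is a pair $(F,\lambda)$ in which $F$ is a tree with $r\in V(F)\subseteq V$, and $\lambda:\{1,\dots,\ell\}\to V(F)$ is a map whose image contains all leaves other than $r$. We want to compute
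\begin{equation}\label{eq:Zr}
Z_r:=\sum_{(F,\lambda)}\ \prod_{uv\in E(F)}M_{uv}\ \prod_{i=1}^{\ell}s_{i\lambda(i)}\ \det M[V\setminus V(F)].
\end{equation}
Let $R:=\mathbb K[\eps_1,\dots,\eps_\ell]/(\eps_1^2,\dots,\eps_\ell^2)$, and let $\mm$ be the ideal generated by the $\eps_i$. Then $\mm^{\ell+1}=0$, and every element of $\mm$ has square zero. For variables $\psi=(\psi_v)_{v\in V}$ define
\begin{align*}
g_v(\psi)&:=\prod_{i=1}^{\ell}(1+s_{iv}\eps_i)\prod_{u\ne v}(1+M_{uv}\psi_u),\\
\Phi_v(\psi)&:=M_{vv}\psi_v+\big(g_v(\psi)-1\big)+\sum_{u<v}M_{uv}^2\psi_u\psi_v\,g_v(\psi)+\sum_{u>v}M_{uv}^2\psi_u\psi_v.
\end{align*}
We have $\Phi(\psi)=M\psi+N(\psi)$, where each monomial of $N$ contains some $\eps_i$ or has degree at least two in $\psi$. So if $\psi,\psi'\in\mm^V$ agree modulo $\mm^j$, then $N(\psi),N(\psi')\in\mm^V$ agree modulo $\mm^{j+1}$. Consequently the iteration
\begin{equation}\label{eq:iter}
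\psi^{(0)}:=0,\qquad\psi^{(j+1)}:=M^{-1}N(\psi^{(j)})
\end{equation}
is stationary from $j=\ell$ on, and $\psi^*:=\psi^{(\ell)}\in\mm^V$ satisfies $\Phi(\psi^*)=0$.

The iteration does not record which vertices have been used. Nevertheless it counts only genuine trees, as the next proposition shows. The proof uses two known devices: the cancellation of cycles by reversal in characteristic two~\cite{Bjo14,BHT12,Wah13}, and a shift of square-zero variables as in the Grassmann--Berezin calculus, see~\cite{Abd04}. Cycles of length two cannot be reversed. The last two sums in $\Phi_v$ are there to cancel them.

\begin{proposition}\label{prop:identity}
For every $r\in V$, the coefficient of $\eps_1\cdots\eps_\ell$ in $\psi_r^*\det M$ equals $Z_r$.
\end{proposition}

\begin{proof}
We compute in the ring $R[\psi]/(\psi_v^2:v\in V)$. For an element $\alpha$ of this ring, let $\langle\alpha\rangle\in R$ be its coefficient of $\prod_v\psi_v$. Put $\Pi:=\prod_v\Phi_v(\psi)$. The $n$ elements $\psi_v-\psi_v^*$ have square zero, so the ideal $I$ that they generate satisfies $I^{n+1}=0$. Each $\Phi_v(\psi)$ lies in $I$, because $\Phi_v(\psi^*)=0$. Hence $(\psi_r-\psi_r^*)\Pi=0$, and
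\begin{equation}\label{eq:shift}
\langle\psi_r\Pi\rangle=\psi_r^*\langle\Pi\rangle.
\end{equation}

To evaluate both sides, write $\Phi_v$ as the sum of the following terms.
\begin{itemize}
\item[(D)] The term $M_{vv}\psi_v$.
\item[(T)] The terms $\prod_{i\in J}s_{iv}\eps_i\prod_{u\in Y}M_{uv}\psi_u$, where $J\subseteq\{1,\dots,\ell\}$ and $Y\subseteq V\setminus\{v\}$ are not both empty.
\item[(L)] For each \emph{partner} $u\ne v$, the term $M_{uv}^2\psi_u\psi_v$ and, if $u<v$, also its products with those (T)-terms of $v$ that do not contain $\psi_u$.
\end{itemize}
A \emph{selection} picks one term for each vertex. It can contribute to $\langle\Pi\rangle$ only if each $\psi_u$ occurs exactly once. The same holds for $\langle\psi_r\Pi\rangle$, except that $\psi_r$ must not occur. For such a selection, draw an arc from $u$ to $v$ if $\psi_u$ occurs in the term of $v$. Loops arise precisely from (D)- and (L)-terms. In the case of $\langle\psi_r\Pi\rangle$, the weak component of $r$ is a tree directed towards $r$. Apart from this, every component contains exactly one directed cycle.

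Call a component with a cycle \emph{trivial} if it is a single vertex with its (D)-term, or a pair $u,v$ with the terms $M_{uv}\psi_v$ and $M_{uv}\psi_u$. A vertex with a (D)-term always forms a trivial component. We pair the non-trivial components with a cycle so that paired components have the same vertex set and the same product of terms.

If the cycle has length at least three, all terms of the component are of kind (T). Reverse the cycle. This gives a different component, and the product is unchanged since $M$ is symmetric.

Suppose that the cycle consists of two vertices $u<v$. If the term of $u$ has a factor besides $M_{uv}\psi_v$, move $M_{uv}\psi_v$ to the term of $v$. Then $u$ still has a (T)-term, and $v$ has an (L)-term with the smaller partner $u$. Otherwise the term of $v$ has a factor besides $M_{uv}\psi_u$, because the component is not trivial. In this case move $M_{uv}\psi_u$ to the term of $u$. Then $v$ still has a (T)-term, and $u$ has the (L)-term with the larger partner $v$. Conversely, let a vertex $x$ have an (L)-term with partner $x'$. Then $x'$ has a (T)-term, and moving the factor $M_{xx'}\psi_x$ from $x$ to $x'$ inverts the operation just described. This completes the pairing.

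Apply the pairing to the non-trivial component with a cycle whose least vertex is smallest. This shows that all selections with such a component cancel. The ways to cover a set $Y$ by trivial components have total weight $\det M[Y]$: in the Leibniz expansion every permutation cancels against its inverse unless it is an involution. Hence $\langle\Pi\rangle=\det M$.

In $\langle\psi_r\Pi\rangle$ the component $F$ of $r$ remains as well. It uses only (T)-terms, so each of its vertices without an entering arc carries some $\eps_i$. Trivial components carry no $\eps_i$. Thus the coefficient of $\eps_1\cdots\eps_\ell$ in $\langle\psi_r\Pi\rangle$ is $Z_r$, and~\eqref{eq:shift} proves the claim.
\end{proof}

The coefficient can be extracted by inclusion--exclusion, as in~\cite{Bjo14,Ned13}.

\begin{lemma}\label{lem:eval}
All values $Z_r$ can be computed with $2^\ell(n\ell)^{O(1)}$ operations in $\mathbb K$, storing $(n\ell)^{O(1)}$ elements of $\mathbb K$.
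\end{lemma}

\begin{proof}
Once $M^{-1}$ is known, the $\ell$ rounds of~\eqref{eq:iter} form a division-free arithmetic circuit of size $(n\ell)^{O(1)}$ with inputs $\eps_1,\dots,\eps_\ell$. Let $H_r$ be the polynomial that it computes for $\psi_r^*$ when the relations $\eps_i^2=0$ are ignored. For each $J\subseteq\{1,\dots,\ell\}$ substitute a new variable $\xi$ for the $\eps_i$ with $i\in J$, and zero for the others. Evaluate the circuit modulo $\xi^{\ell+1}$, and add up the coefficients of $\xi^\ell$. A monomial of $H_r$ of degree $\ell$ in exactly $j$ different variables is counted $2^{\ell-j}$ times. So only $\eps_1\cdots\eps_\ell$ survives, and Proposition~\ref{prop:identity} applies.
\end{proof}

\subsection{Combining the components}

\begin{theorem}\label{thm:integer}
Let a signed PCSTP instance with integer costs and prizes of absolute value at most $W\ge2$ be given, together with a number $k$. There is a randomized algorithm that uses time $2^kW(n\log W)^{O(1)}$ and space $W(n\log W)^{O(1)}$, and that returns with probability at least $2/3$ a tree $S$ with $C(S)\le C_k$. In particular, $S$ is then optimal if some optimal solution has at most $k$ leaves.
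\end{theorem}

\begin{proof}
Let $\mathcal F$ be the set of trees in $G$ with at most $k$ leaves. We find a tree $S$ with
\begin{equation}\label{eq:strong}
C(S)<1+\min_{F\in\mathcal F}\Cb(F).
\end{equation}
This suffices, since $\Cb\le C$ and all values of $C$ are integers.

\paragraph{1) Rounding.}
The potentials may have large denominators. Let $\tilde c:=4nc$, let $\tilde h(v)$ be an integer nearest to $4nh(v)$, and put $\tilde w(uv):=\tilde c(uv)-\tilde h(u)-\tilde h(v)$. Define
\[
\tilde C(F):=\tilde c(E(F))+2\tilde h(V\setminus V(F))+\min\{\tilde w(E')\mid E'\text{ is a $V(F)$-forest}\}.
\]
Proposition~\ref{prop:forest} gives $|\tilde C(F)-4n\Cb(F)|\le2(n-1)$. So it is enough to find an $F\in\mathcal F$ that minimizes $\tilde C$. Proposition~\ref{prop:complete} then yields a tree $S$ that satisfies~\eqref{eq:strong}.

\paragraph{2) The generating function.}
Let $\ell:=k-1$. Take indeterminates $t$, $x_e$ for $e\in E$, and $\mu_v$ and $s_{iv}$ for $v\in V$ and $0\le i\le\ell$, over the field with two elements. Put
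\[
M_{uv}:=x_{uv}t^{\tilde c(uv)}\quad(uv\in E),\qquad
M_{vv}:=t^{2\tilde h(v)}\Big(\mu_v+\sum_{u:\,uv\in E}x_{uv}t^{\tilde w(uv)}\Big),
\]
and let all other entries be zero. Dividing each row $v$ and each column $v$ by $t^{\tilde h(v)}$ leaves the Laplacian for the edge weights $x_et^{\tilde w(e)}$ plus the diagonal matrix of the $\mu_v$. For $\emptyset\ne X\subseteq V$, contract $X$ and join it to each other vertex $v$ by an additional edge of weight $\mu_v$. The matrix-tree theorem for this graph gives
\begin{equation}\label{eq:mtt}
\det M[V\setminus X]=t^{2\tilde h(V\setminus X)}\sum_{E'}t^{\tilde w(E')}\prod_{e\in E'}x_e\prod_Y\Big(\sum_{v\in Y}\mu_v\Big).
\end{equation}
Here $E'$ ranges over the $X$-forests, and $Y$ over the components of $(V,E')$ that are disjoint from $X$.

Let $Z:=\sum_rs_{0r}Z_r$. By~\eqref{eq:Zr} and~\eqref{eq:mtt}, $Z$ is a sum of non-zero terms indexed by tuples $(r,F,\lambda,E')$, and the trees $F$ that occur are exactly those of $\mathcal F$. The $s$-variables of a term determine $r$ and $\lambda$, and its $x$-variables determine the forest $E(F)\cup E'$. The tree $F$ is the smallest subtree of this forest that contains $r$ and the image of $\lambda$. So different tuples have no monomial in common. It follows that the least exponent of $t$ in $Z$ is $\nu:=\min_{F\in\mathcal F}\tilde C(F)$, and that each monomial of the coefficient of $t^\nu$ determines a minimizer.

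\paragraph{3) Evaluation.}
Since $|h(v)|\le nW$, all exponents of $t$ in $Z$ lie between $-D$ and $D$ for some $D=O(n^3W)$. Let $\mathbb K$ be the smallest field of characteristic two with at least $30Dn^3$ elements. A \emph{test} substitutes random elements of $\mathbb K$ for all variables but $t$. It then evaluates $t^DZ$ at $2D+1$ fixed non-zero values of $t$ by Lemma~\ref{lem:eval}, and interpolates. With fast interpolation~\cite{GG13}, a test meets the stated bounds on time and space.

For each of the values of $t$, the determinant of $M$ is a polynomial of degree $n$ that contains the monomial $\prod_v\mu_v$. The coefficient of $t^\nu$ in $Z$ has degree at most $2n$. By the Schwartz--Zippel lemma, the probability that some matrix is singular, or that this coefficient is non-zero but evaluates to zero, is at most $(2D+3)n/|\mathbb K|$. This remains true if some $x$- and $s$-variables are fixed to zero.

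A first test finds $\nu$. Next, go through the $x$- and $s$-variables, and fix each of them to zero if a new test shows that the coefficient of $t^\nu$ stays non-zero. In the end each surviving variable divides every surviving monomial. So the surviving variables are those of a single tuple, which yields $F$. There are at most $2n^2$ tests, and the total error probability is at most $1/3$.
\end{proof}

Reduction techniques often show that certain vertices can be fixed to be in the solution. This leads to the rooted PCSTP in the sense of~\cite{RK18}, in which $p\ge0$ and every feasible tree has to contain a given non-empty set $T_f$. The SPG is a special case. Define
\[
\beta(S):=\sum_{v\in V(S)\setminus T_f}\max\{\deg_S(v)-2,\,0\}.
\]
This number can be zero for trees with arbitrarily many leaves. As shown in Appendix~\ref{app:fixed}, inequality~\eqref{eq:strong} implies

\begin{corollary}\label{cor:fixed}
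Let a rooted PCSTP instance with integer weights at most $W\ge2$ be given, together with an integer $\beta$ such that $\beta(S)\le\beta$ for some optimal solution $S$. Then an optimal solution can be found with probability at least $2/3$ in time $4^\beta W(n\log W)^{O(1)}$.
\end{corollary}

\section{Exact solving for arbitrary weights}\label{sec:arbitrary}

In this section $p\ge0$, so $c'=c$, and the weights are arbitrary rationals. The PCSTP is transformed to a covering problem in which only the leaves and branch vertices of a solution have to be chosen. Optimality then forces enough structure on this problem to allow dynamic programming.

\subsection{Passing to sketches}

Put $\tmax:=c(E)+p(V)$. For $B\subseteq V$, the \emph{$B$-run} is the process of Section~\ref{sec:objective} with the prizes of all vertices in $B$ raised to $2\tmax+2$. Its values are written $z^B$ and $y^B$. The $\emptyset$-run is called the \emph{plain run}.

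Only times in $[0,\tmax]$ will be considered. During this interval every cluster of the $B$-run that meets $B$ is active. At time $\tmax$ the plain run has ended. For $B\ne\emptyset$ the $B$-run then has the single cluster $V$, since $G$ is connected and so $\sum_{U\ne V}z^B_U\le c(E)$ by~\eqref{eq:edge}.

\begin{lemma}\label{lem:mono}
For $B'\subseteq B$ the following holds at every time $\tau$.
\begin{enumerate}
\item[(a)] $y^{B'}(\tau)\le y^B(\tau)$. Each cluster of the $B'$-run lies in a cluster of the $B$-run, and the latter is active if the former is.
\item[(b)] Each cluster of the $B$-run that is disjoint from $B$ is a cluster of the $B'$-run, and it is active in both runs or in neither.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the following invariant: $y^{B'}\le y^B$, and each vertex whose cluster in the $B$-run is disjoint from $B$ has the same $y$-value and the same remaining budget in both runs. It holds at time zero. By the definition of clusters it implies (a) and (b), and the clusters in (b) have the same payer in both runs. Hence the invariant persists up to the next event of either run. It also holds at that event, because a cluster disjoint from $B$ is a union of earlier clusters disjoint from $B$.
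\end{proof}

A \emph{moat} is a pair $(U,\tau)$ such that $U$ is an active cluster of the plain run at time $\tau$. The \emph{weight} of a set $\mathcal A$ of moats is
\[
\|\mathcal A\|:=2\int_0^{\tmax}|\{U\mid(U,\tau)\in\mathcal A\}|\,d\tau.
\]
The \emph{type} of a moat $(U,\tau)$ is the set of all $b\in V$ such that, at time $\tau$ of the $\{b\}$-run, $U$ lies in the cluster of $b$.

\begin{transf}[PCSTP to sketch problem]\label{tr:sketch}~

\textbf{Input:} PCSTP $(V,E,c,p)$

\textbf{Output:} a function $d^*$ on pairs of vertices, and a family $\Theta$ of vertex sets with weights $\omega$
\begin{enumerate}
\item For $b,b'\in V$ let $d^*(b,b')$ be twice the first time at which $b$ and $b'$ share a cluster in the $\{b,b'\}$-run.
\item For each type $\theta$ let $\omega(\theta)$ be the weight of the set of moats of type $\theta$.
\item Let $\Theta$ be the set of types of positive weight.
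\item \textbf{Return} $(d^*,\Theta,\omega)$.
\end{enumerate}
\end{transf}

The plain run and the $\{b\}$-runs have $O(n^2)$ events in total. So $|\Theta|=O(n^3)$, and the transformation takes polynomial time. For $B\subseteq V$ put $\Theta(B):=\{\theta\in\Theta\mid\theta\cap B\ne\emptyset\}$.

A \emph{sketch} $Q$ is an abstract tree whose nodes are labelled by vertices of $G$, with repetitions allowed. Let $B(Q)$ be its set of labels, and let $d^*(Q)$ be the sum of $d^*$ over its edges. The \emph{sketch problem} is to minimize
\[
\Psi(Q):=d^*(Q)+\omega\big(\Theta\setminus\Theta(B(Q))\big).
\]

\begin{proposition}\label{prop:upper}
From any sketch $Q$, a tree $S$ with $C(S)\le\Psi(Q)$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
Let $B:=B(Q)$ and $b_0\in B$. Apply Proposition~\ref{prop:complete} to the instance of the $B$-run and the tree consisting of $b_0$. Raising prizes cannot decrease $C$, so the resulting tree satisfies $C(S)\le2\sum_{U\not\ni b_0}z^B_U$.

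Consider the active clusters of the $B$-run at time $\tau$ that do not contain $b_0$. By Lemma~\ref{lem:mono}(a), labels $b,b'$ share a cluster if $d^*(b,b')\le2\tau$. Hence the number of these clusters that meet $B$ is at most the number of edges of $Q$ with $d^*>2\tau$. Each of the other clusters $U$ gives a moat $(U,\tau)$ by Lemma~\ref{lem:mono}(b). The type of this moat is disjoint from $B$, by Lemma~\ref{lem:mono}(a) with $B'=\{b\}$ for $b\in B$. Integration over time proves the claim.
\end{proof}

\subsection{Following paths}

The next proposition shows that nothing is lost by the transformation, and that the family covered by a suitable optimal sketch is very thin.

\begin{proposition}\label{prop:lower}
Let $S$ be an optimal solution with at least one edge and at most $k$ leaves. Then there is a sketch $Q$ with at most $2k$ nodes such that $\Psi(Q)=C(S)$ and $\Theta(B(Q))$ is a union of at most $4k$ chains.
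\end{proposition}

\begin{proof}
Obtain $Q$ from $S$ by suppressing the vertices of degree two. It has at most $2k-2$ nodes, and its edges correspond to paths that partition $E(S)$. Let $P=(v_0,\dots,v_m)$ be one of these paths, taken in one of its two directions. With $y$ from the plain run, define \emph{arrival times} by $\sigma_0:=0$ and
\[
\sigma_{i+1}:=\min\{\tau\ge\sigma_i\mid y_{v_i}(\sigma_i)+(\tau-\sigma_i)+y_{v_{i+1}}(\tau)\ge c(v_iv_{i+1})\}.
\]
Note that $\sigma_m\le c(E(P))\le\tmax$. A moat $(U,\tau)$ is \emph{caught} by the directed path if its payer is a vertex $v_i$ with $\sigma_i\le\tau$.

\paragraph{1) Arrival times in other runs.}
Let $i\le j$, and suppose that in some $B$-run the cluster of $v_i$ is active throughout $[\sigma_i,\sigma_j)$. We claim that $v_j$ lies in this cluster from time $\sigma_j$ on. This is trivial for $j=i$. For $j>i$, the vertex $v_{j-1}$ lies in the cluster from time $\sigma_{j-1}$ on by induction. Lemma~\ref{lem:mono}(a) therefore gives
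\[
y^B_{v_{j-1}}(\sigma_j)+y^B_{v_j}(\sigma_j)\ge y_{v_{j-1}}(\sigma_{j-1})+(\sigma_j-\sigma_{j-1})+y_{v_j}(\sigma_j)\ge c(v_{j-1}v_j),
\]
which proves the claim. Taking $B=\{v_0\}$ and $i=0$ shows that the type of each caught moat contains $v_0$.

\paragraph{2) The types caught by one directed path form a chain.}
Let $(U,\tau)$ and $(U',\tau')$ be caught, with payers $v_i$ and $v_j$ and with $\tau\le\tau'$. Let $b$ belong to the type of $(U,\tau)$, and consider the $\{b\}$-run. A payer has budget left, so it has always been in an active cluster of the plain run. By Lemma~\ref{lem:mono}(a), the cluster of $v_j$ in the $\{b\}$-run is thus active throughout $[0,\tau']$, and that of $v_i$ throughout $[0,\tau]$. From time $\tau$ on, $v_i$ lies in the cluster of $b$, which stays active. Now apply step~1, starting from whichever of $v_i,v_j$ comes first on $P$. It shows that the two vertices share a cluster at time $\tau'$. So $v_j$, and with it $U'$, then lies in the cluster of $b$. Hence $b$ belongs to the type of $(U',\tau')$.

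\paragraph{3) The cost of a path.}
Let $\mathcal U_P$ be the set of moats whose payer lies on $P$ and which are caught by neither direction of $P$. We claim that
\begin{equation}\label{eq:path}
c(E(P))\ge d^*(v_0,v_m)+\|\mathcal U_P\|.
\end{equation}
Let $\sigma_i'$ be the arrival time at $v_i$ for the opposite direction, and put $\alpha_i:=\min\{\sigma_i,\sigma_i'\}$. Define
\[
\hat y_i(\tau):=\begin{cases}y_{v_i}(\tau)&\text{if }\tau<\alpha_i,\\ y_{v_i}(\alpha_i)+\tau-\alpha_i&\text{if }\tau\ge\alpha_i.\end{cases}
\]
The \emph{slack} of the edge $v_iv_{i+1}$ is $\max\{0,\,c(v_iv_{i+1})-\hat y_i(\tau)-\hat y_{i+1}(\tau)\}$. Slacks never increase, and at time zero they sum to $c(E(P))$. Fix a time $\tau$. Let $a$ be the largest index with $\sigma_a\le\tau$, and $a'$ the smallest with $\sigma'_{a'}\le\tau$. Call $v_i$ \emph{unreached} if $a<i<a'$. Each moat of $\mathcal U_P$ at time $\tau$ has an unreached payer. If $a<a'$, then $\alpha_a=\sigma_a$ and $\alpha_{a'}=\sigma'_{a'}$.

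Suppose first that some vertex is unreached. The edges $v_av_{a+1}$ and $v_{a'-1}v_{a'}$ have positive slack, by the definition of the arrival times. So has every edge of $P$ between two unreached vertices in different clusters of the plain run. The growth of $\hat y_a$ and $\hat y_{a'}$ reduces the total slack at rate two. In each active cluster with an unreached vertex, take a maximal subpath of $P$ that consists of unreached vertices of this cluster. Both edges of $P$ that leave the subpath have positive slack, so the cluster contributes a further rate of two.

Now suppose that no vertex is unreached, and that $2\tau<d^*(v_0,v_m)$. Consider the $B$-run for $B=\{v_0,v_m\}$. By step~1, the vertices $v_0,\dots,v_a$ lie in the cluster of $v_0$, and $v_{a'},\dots,v_m$ lie in that of $v_m$. These clusters differ, so $a'=a+1$. Step~1 and Lemma~\ref{lem:mono}(a) also give $\hat y_a(\tau)\le y^B_{v_a}(\tau)$ and $\hat y_{a'}(\tau)\le y^B_{v_{a'}}(\tau)$. Hence the edge $v_av_{a'}$ has positive slack, which decreases at rate two.

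In all cases the total slack decreases at a rate of at least twice the number of current moats in $\mathcal U_P$, plus two if $2\tau<d^*(v_0,v_m)$. This proves~\eqref{eq:path}.

\paragraph{4) Using optimality.}
The moats whose payer lies outside $S$ have weight at most $p(V\setminus V(S))$. Let $\mathcal U$ be the set of moats that are caught by none of the directed paths. Summing~\eqref{eq:path} over the edges of $Q$ gives $C(S)\ge d^*(Q)+\|\mathcal U\|$. By step~1, $\mathcal U$ contains all moats whose type is disjoint from $B(Q)$. If $\mathcal U'$ denotes the rest of $\mathcal U$, then
\[
C(S)\ge\Psi(Q)+\|\mathcal U'\|.
\]
Since $S$ is optimal, Proposition~\ref{prop:upper} gives $\Psi(Q)\ge C(S)$. Hence $\Psi(Q)=C(S)$ and $\|\mathcal U'\|=0$. Each $\theta\in\Theta(B(Q))$ has positive weight and is therefore the type of a caught moat. There are fewer than $4k$ directed paths, so step~2 completes the proof.
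\end{proof}

\subsection{Discarding sketches}

Call a vertex $b$ \emph{narrow} if $\Theta(\{b\})$ is a union of at most $4k$ chains. This can be checked in polynomial time, since a partition into fewest chains can be found by bipartite matching. By Proposition~\ref{prop:lower} only narrow labels are needed.

Call $B\subseteq V$ \emph{small} if it consists of at most $2k$ narrow vertices, and put $K:=8k^2$. For small $B$, the family $\Theta(B)$ can be partitioned into $K$ chains, some of which may be empty. It is also \emph{up-closed}: with each member it contains all supersets of that member in $\Theta$. These two properties yield representative families of bounded size, in the spirit of~\cite{FLPS16}, by way of a sunflower argument.

\begin{lemma}\label{lem:discard}
There is a computable number $m=m(k)$ with the following property. Given small sets $B_1,\dots,B_m$ and rationals $d_1,\dots,d_m$, put
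\[
\mathrm{val}_i(Y):=d_i-\omega\big(\Theta(B_i)\setminus\Theta(Y)\big).
\]
Then one can find an index $i$ such that for every small $Y$ there is an $i'\ne i$ with $\mathrm{val}_{i'}(Y)\le\mathrm{val}_i(Y)$. The time needed is a computable function of $k$ times a polynomial in the input length.
\end{lemma}

\begin{proof}
Write $\Theta_i:=\Theta(B_i)$, and partition it into chains $\Gamma_{i1},\dots,\Gamma_{iK}$. Give a quadruple $a<i<j<b$ of indices the colour $0$ if $\Theta_i\cap\Theta_j\subseteq\Theta_a\cup\Theta_b$. Otherwise colour it by the least $\kappa$ with $\Gamma_{i\kappa}\cap\Theta_j\not\subseteq\Theta_a\cup\Theta_b$. Put $L:=4^K(K+1)+1$. By Ramsey's theorem, $m$ can be chosen so that there are always $L+2$ indices whose quadruples all have the same colour. Find them by enumeration, and renumber them $0,\dots,L+1$ in increasing order.

\paragraph{1) The common colour is $0$.}
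Suppose that it is $\kappa\ge1$. For $1\le i<j\le L$, let $\theta_{ij}$ be the smallest member of the non-empty chain $\Gamma_{i\kappa}\cap\Theta_j$. For $a<i$ and $b>j$, the family $\Theta_a\cup\Theta_b$ is up-closed and does not contain this chain, so it does not contain $\theta_{ij}$. For $i<l<j$ it follows that $\theta_{il}\notin\Theta_j$. As $\theta_{il}$ and $\theta_{ij}$ lie on one chain, this forces $\theta_{il}\subset\theta_{ij}$, and so $\theta_{ij}\in\Theta_l$. Altogether, $\theta_{ij}\in\Theta_l$ holds if and only if $i\le l\le j$.

Now consider the types $\theta_{i,i+K+1}$ for $i=1,\dots,K+1$. They all lie in $\Theta_{K+1}$. They are pairwise incomparable, since each $\Theta_l$ is up-closed and none of the intervals $[i,i+K+1]$ contains another. But $\Theta_{K+1}$ is a union of $K$ chains, a contradiction.

\paragraph{2) Choosing the index.}
Let $\Omega:=\Theta_0\cup\Theta_{L+1}$, and partition it into chains $\Omega_1,\dots,\Omega_{2K}$. For $1\le i\le L$ call $\Theta_i\setminus\Omega$ the \emph{petal} of $i$. By step~1, the petal of $i$ is disjoint from $\Theta_j$ for all other $j\in\{1,\dots,L\}$. Since the families $\Theta_j$ are up-closed, members of different petals are incomparable. Hence $\Theta(Y)$ meets at most $K$ petals if $Y$ is small.

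For each $J\subseteq\{1,\dots,2K\}$, mark $K+1$ indices $i\in\{1,\dots,L\}$ with the smallest values of
\[
\mathrm{sc}_J(i):=d_i-\omega(\Theta_i\setminus\Omega)-\sum_{j\in J}\omega(\Theta_i\cap\Omega_j).
\]
At most $L-1$ indices are marked. We show that any unmarked $i\in\{1,\dots,L\}$ has the required property.

Let $Y$ be small. On each chain $\Omega_j$, the parts that belong to the up-closed families $\Theta_i$ and $\Theta(Y)$ are nested. Let $J$ be the set of all $j$ with $\Theta(Y)\cap\Omega_j\subsetneq\Theta_i\cap\Omega_j$, and put $\gamma:=\sum_{j\in J}\omega(\Theta(Y)\cap\Omega_j)$. Then $\mathrm{val}_i(Y)\ge\mathrm{sc}_J(i)+\gamma$. One of the $K+1$ indices marked for $J$, say $i'$, has a petal disjoint from $\Theta(Y)$. For this index,
\[
\mathrm{val}_{i'}(Y)\le\mathrm{sc}_J(i')+\gamma\le\mathrm{sc}_J(i)+\gamma\le\mathrm{val}_i(Y).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:fpt}
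There are a computable function $f$ and a deterministic algorithm with the following property. Given a number $k$ and a PCSTP instance $I$ with rational weights and encoding length $|I|$, the algorithm returns a tree in time $f(k)\,|I|^{O(1)}$. This tree is optimal whenever some optimal solution has at most $k$ leaves.
\end{theorem}

\begin{proof}
Apply Transformation~\ref{tr:sketch} and determine the narrow vertices. For $1\le j\le2k$ and narrow $b$, let $\mathcal S(j,b)$ be the set of rooted sketches with $j$ nodes, narrow labels, and root label $b$. We compute subfamilies $\mathcal S'(j,b)$ with fewer than $m(k)$ members that are \emph{representative}: for every set $Y$ of at most $2k-j$ narrow vertices, the minimum of
\begin{equation}\label{eq:rep}
d^*(Q)-\omega\big(\Theta(B(Q)\cup Y)\big)
\end{equation}
over $\mathcal S(j,b)$ is attained in $\mathcal S'(j,b)$.

For $j=1$ there is only one sketch. For $j>1$, form a list of all sketches obtained by attaching the root of some $Q_2\in\mathcal S'(j-i,b')$ as a child of the root of some $Q_1\in\mathcal S'(i,b)$, where $1\le i<j$ and $b'$ is narrow. The list has at most $2kn\,m(k)^2$ members.

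This list is representative. Indeed, any $Q\in\mathcal S(j,b)$ splits at an edge of its root into some $Q_1\in\mathcal S(i,b)$ and $Q_2\in\mathcal S(j-i,b')$. Given $Y$, replace $Q_1$ by a best member $Q_1'$ of $\mathcal S'(i,b)$ for the set $Y\cup B(Q_2)$. Then replace $Q_2$ by a best member of $\mathcal S'(j-i,b')$ for the set $Y\cup B(Q_1')$. Both sets obey the size bounds, and neither step increases~\eqref{eq:rep}.

The value~\eqref{eq:rep} differs from $d^*(Q)-\omega(\Theta(B(Q))\setminus\Theta(Y))$ by a term that depends only on $Y$. So as long as the list has at least $m(k)$ members, Lemma~\ref{lem:discard} finds one whose removal keeps the list representative. This yields $\mathcal S'(j,b)$ within the time bound.

Taking $Y=\emptyset$ shows that one of the stored sketches minimizes $\Psi$ among all sketches with at most $2k$ nodes and narrow labels, if there are any. Convert it to a tree by Proposition~\ref{prop:upper}, and return the best among this tree and the $n$ single-vertex trees. By Proposition~\ref{prop:lower} the result is optimal under the stated condition.
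\end{proof}

\section{Directing the edges}

The Steiner arborescence problem (SAP) asks for a cheapest arborescence that reaches given terminals from a given root, in a directed graph with non-negative arc costs. The solver of~\cite{RK18} obtains its lower bounds by transforming the PCSTP to this problem. When terminals are counted, the two problems are equally tractable, since the recursion of~\cite{DW71} also works in directed graphs. When leaves are counted, they are not.

Recall the W[1]-complete \emph{multicoloured clique} problem~\cite{CFK15}: given a graph whose vertex set is partitioned into $g$ classes, where $g$ is the parameter, decide whether some clique meets every class.

\begin{proposition}\label{prop:sap}
From a multicoloured clique instance with $g\ge3$ classes one can construct in polynomial time an SAP instance with polynomially bounded integer costs, and a number $\gamma$, such that the following holds. If the clique exists, then the optimum is $\gamma$ and is attained by an arborescence with at most $3g^3$ leaves. Otherwise the optimum exceeds $\gamma$.
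\end{proposition}

The proof can be found in Appendix~\ref{app:sap}. An analogue of Theorem~\ref{thm:fpt} for the SAP would thus imply $\mathrm{FPT}=\mathrm{W}[1]$. An analogue of Theorem~\ref{thm:integer} would give a randomized fixed-parameter algorithm for multicoloured clique.

\appendix
\section{Further proofs}

\subsection{Proof of Corollary~\ref{cor:fixed}}\label{app:fixed}

\begin{proof}
Raise the prizes of $T_f$ to $2\tmax+2=O(n^2W)$, as in Section~\ref{sec:arbitrary}. The resulting PCSTP has the same optimal solutions, and its growth process is the $T_f$-run. Let $C$, $\Cb$, and $z$ refer to this instance. Let $S$ be optimal with $\beta(S)\le\beta$. We construct a tree $F$ with at most $2\beta+1$ leaves and $\Cb(F)\le\Cb(S)\le C(S)$. The claim then follows from~\eqref{eq:strong} with $k=\min\{2\beta+2,n\}$.

Root $S$ at some $r\in T_f$, and split it at the vertices of $T_f$ into edge-disjoint \emph{pieces}, in which these vertices occur only as leaves. The top vertex of each piece lies in $T_f$. As long as some piece $P$ is a path and has no other piece below it, delete $P$ except for its top vertex $b$. This increases $\Cb$ by at most
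\begin{equation}\label{eq:piece}
2\sum_{U\not\ni b,\ U\cap V(P)\ne\emptyset}z_U-c(E(P)).
\end{equation}
Consider a time at which $a\ge1$ active clusters meet $P$ without containing $b$. The cluster of $b$ is then not $V$, so it is active, and $P$ crosses its boundary. Moreover, $P$ crosses the boundary of each of the $a$ clusters at least twice, except that it may cross only once for the cluster of its other end. These are at least $2a$ crossings in total. By integration and~\eqref{eq:edge}, the value~\eqref{eq:piece} is not positive.

Let $F$ be the tree that remains. Each leaf of $F$ other than $r$ is a leaf, but not the top vertex, of a piece that is not a path. If such a piece contributes $j\ge1$ to $\beta(S)$, then it has $j+2$ leaves, of which $j+1\le2j$ differ from its top vertex. So $F$ has at most $2\beta+1$ leaves.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sap}}\label{app:sap}

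\begin{proof}
We may assume that each class has $N$ vertices, numbered $1,\dots,N$, and that any two classes are joined by an edge.

For each ordered triple $(i,j,j')$ of different classes create a \emph{ladder}. It has terminals $A_0,\dots,A_{N+1}$ and $B_0,\dots,B_{N+1}$, and all arcs $(A_l,A_{l+1})$, $(B_l,B_{l+1})$, and $(A_l,B_l)$, each of cost one. Arrange the $m=g(g-1)(g-2)$ ladders in a sequence. Add an arc of cost one from the root $r$ to $A_0$ of the first ladder, and from $B_{N+1}$ of each ladder to $A_0$ of the next. Let $u$ be the vertex $B_{N+1}$ of the last ladder, and let $n_0:=2(N+2)m$ be the number of ladder vertices.

For each pair $\{i,j\}$ of classes create a \emph{layer}, with one non-terminal for each edge between the two classes. Arrange the layers in a sequence. Add all arcs from $u$ to the first layer and from each layer to the next, each of cost $n_0+1$. Add arcs of cost zero from the last layer to one further terminal.

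Finally, consider a vertex of layer $\{i,j\}$ whose edge has the end $a$ in class $i$. For each third class $j'$, give it arcs of cost zero to $A_{a+1}$ in ladder $(i,j,j')$ and to $B_{a-1}$ in ladder $(i,j',j)$. Do the same with the roles of $i$ and $j$ exchanged. Put
\[
\gamma:=\binom g2(n_0+1)+n_0-2m.
\]

Every feasible arborescence meets all layers. If its cost is at most $\gamma$, it contains exactly one vertex of each layer, and so it selects one edge for each pair of classes. Only two arcs of cost zero are then available to enter ladder $(i,j,j')$. They end in $A_{a+1}$ and $B_{a'-1}$, where $a$ and $a'$ are the ends in class $i$ of the edges selected for $\{i,j\}$ and $\{i,j'\}$. Hence the cost is exactly $\gamma$, and all these arcs are used.

The layers can be reached only through $u$, so the path from $r$ to $u$ in the arborescence avoids them. It crosses the ladder along $A_0,\dots,A_l,B_l,\dots,B_{N+1}$ for some $l$. It contains neither $A_{a+1}$ nor $B_{a'-1}$, since these are entered from the layers. Thus $a'\le l\le a$. Ladder $(i,j',j)$ gives $a\le a'$. So the selected edges agree in every class and form a clique.

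Conversely, given a clique, select its edges. In each ladder $(i,j,j')$ take the path with $l=a$, where $a$ is the clique vertex in class $i$. Add the two arcs of cost zero, the path $A_{a+1},\dots,A_{N+1}$, and, if $a\ge2$, the path $A_0,B_0,\dots,B_{a-2}$. Together with the arcs that link $r$ and the ladders, and the path through the selected layer vertices, this is a feasible arborescence of cost $\gamma$. It has at most three leaves in each ladder, and at most $3m+2\le3g^3$ leaves in total.
\end{proof}

\end{document}
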